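# Trading Dimension for Time-Scale Separation in Projected Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto a feature subspace can destabilize a stable linear system. We determine how large the subspaces of projected two-time-scale stochastic approximation must be to avoid this. Consider a high-dimensional system with norm $L$ and decay rate $\mu$ in some Lyapunov metric, $d$ prescribed features, and step sizes whose ratio is at most $\rho\le L/\mu$. Up to logarithmic factors, the smallest stable pair of subspaces containing the features has worst-case dimension $dL/(\mu\rho)$. Dimension and time-scale separation are therefore interchangeable. With a single step size, the exact order is $d(L/\mu)\log\kappa$, where $\kappa$ is the condition number of the metric. A second step size reduces the overhead to a polylogarithmic factor. The subspaces can also be chosen so that Polyak–Ruppert averaging recovers the best approximation in the prescribed features.

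## I. Introduction

Two-time-scale stochastic approximation (TTSA) solves a system of equations from noisy evaluations, updating one group of variables with a large step size and the rest with a small one [2], [3]. In large problems, each group is confined to a low-dimensional subspace. Bai, Doan and Romberg [1] analyze this projected method under Polyak–Ruppert (PR) averaging [4], with the aim of guiding the choice of subspaces.

Their analysis assumes that the projected system is stable. Stability of the original system does not imply this, as the divergence of off-policy temporal-difference (TD) learning shows [5]. Features chosen for their approximation quality may be unusable on their own, while the whole space is stable but too large. Subspace selection thus begins with a question about dimension: how much must be added to given features to make the method converge, and does the second time scale help?

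**Main Contributions.** We answer both parts for Hurwitz systems of large ambient dimension.

1. A step-size ratio of $\rho$ divides the required dimension by $\rho$, up to logarithms, until it is nearly linear in the number of features. Two step sizes attain this bound, and additional step sizes in the same range cannot beat it.
2. With one step size, we find the required dimension up to absolute constants.
3. At the same cost, the averaged iterates have approximation factor one and the leading statistical error of the unprojected method.

### A. Related Work

**Projected stochastic approximation.** The error bounds in [1] and the oracle inequalities in [6] assume a stable projected system on given subspaces. Here the subspaces are constructed, and stability is proved.

**Stability of projections.** Embree [7] bounds the number of unstable modes of an orthogonal projection. Stability can be restored by changing the inner product [8], which changes the algorithm. Balajewicz, Tezaur and Dowell [9] rotate the subspace toward dissipative directions, using a trace constraint as a surrogate for stability. For TD learning, Ghosh and Bellemare [10] prove stability on invariant and nearly invariant subspaces. Che et al. [11] combine a target network with more features than distinct data points. None of these works relates the necessary dimension to the step-size ratio.

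**Techniques.** Our construction uses spectral rounding, as in the Weyl–von Neumann theorem. Its gradual cutoff is inspired by absorbing layers [12] and quasicentral approximate units [13]. The use of Tverberg's theorem [14] follows Knill, Laflamme and Viola [15]. Adding adjoint solutions to a subspace is standard in Galerkin methods [16].

## II. Projected Two-Time-Scale Stochastic Approximation

We seek the solution $w^*\in\mathbb R^n$ of $Aw=b$. Given orthogonal subspaces $\mathcal X$ and $\mathcal Y$, projected TTSA maintains $w_t=x_t+y_t$, with $x_0\in\mathcal X$, $y_0\in\mathcal Y$ and

$$
\begin{aligned}
x_{t+1}&=\Pi_{\mathcal X}[x_t+\alpha(Aw_t-b+\varepsilon_t)],\\
y_{t+1}&=\Pi_{\mathcal Y}[y_t+\beta(Aw_t-b+\varepsilon_t)].
\end{aligned}\tag{1}
$$

Writing $A$ in blocks along $\mathcal X\oplus\mathcal X^\perp$ gives the method of [1]. We treat the choice of fast directions as part of subspace selection. Corollary 1 covers the case in which the equations dictate the partition.

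Set

$$
\tau=\alpha/\beta\ge1,\quad \mathcal V=\mathcal X\oplus\mathcal Y,\quad G=\Pi_{\mathcal Y}+\tau\Pi_{\mathcal X},\quad B=GA|_{\mathcal V}.
$$

We call $(\mathcal X,\mathcal Y,\tau)$ a *design*. It is *stable* if the drift matrix $B$ is Hurwitz.

**Main focus.** Given a feature subspace $\mathcal S$ of dimension $d$ and a budget $\rho$, we minimize $\dim\mathcal V$ over stable designs with $\mathcal S\subseteq\mathcal V$ and $\tau\le\rho$.

### A. Technical Assumptions

**Assumption 1.** There is a symmetric $W$ with $I\preceq W\preceq\kappa I$ such that, in the inner product $\langle u,v\rangle_W=u^\top Wv$,

$$
\|A\|_W\le L,\qquad \langle v,Av\rangle_W\le-\mu\|v\|_W^2\quad\text{for all }v.
$$

By Lyapunov's theorem, every Hurwitz matrix satisfies this for some $L\ge\mu>0$ and $\kappa\ge1$.

**Assumption 2.** The noise $(\varepsilon_t)$ is a martingale difference sequence with $\mathbb E\|\varepsilon_t\|^2\le C_\varepsilon$, and $w_0$ is deterministic.

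Throughout, $\ell=\log_2(4\kappa L/\mu)$. The letters $c,C$ denote positive absolute constants, and $M$ denotes a quantity $(4\kappa L/\mu)^C$. Their values may change between occurrences. We write $A[\mathcal V]=\Pi_{\mathcal V}A|_{\mathcal V}$.

## III. Main Results

**Theorem 1 (Upper bound).** *Let Assumption 1 hold, let $1\le\rho\le L/\mu$, and let $n\ge Cd(L/\mu)^2\ell^6$. For every $d$-dimensional $\mathcal S$, there is a design with $\mathcal S\subseteq\mathcal Y$ and $\tau\le\rho$ such that*

$$
\dim\mathcal V\le C\,\frac{dL}{\mu\rho}\,\ell^5,
\qquad
\|e^{tB}\|\le Me^{-\mu t/(8\rho)}\quad(t\ge0).
$$

**Theorem 2 (Optimality).** *Let $L/\mu\ge C$, $\kappa\ge C$ and $n\ge d(L/\mu)\ln\kappa$.*

*(a) There are a matrix satisfying Assumption 1 and a $d$-dimensional $\mathcal S$ such that every stable design with $\mathcal S\subseteq\mathcal V$ and $\tau\le\rho$ has*

$$
\dim\mathcal V\ge c\,\frac{dL}{\mu\rho}.
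$$

*This remains true for every symmetric gain $G$ with $\Pi_{\mathcal V}\preceq G\preceq\rho\Pi_{\mathcal V}$.*

*(b) For $\tau=1$, the worst-case minimal dimension is $\Theta(d(L/\mu)\ln\kappa)$. The upper bound holds for every $n$.*

**Remark 1.** With one step size, each feature may require order $(L/\mu)\ln\kappa$ additional directions. With ratio $L/\mu$, it requires $O(\ell^5)$. The lower bound in (a) uses only the fact that a stable drift has negative trace. In the worst case, all other obstructions together cost a polylogarithmic factor.

**Theorem 3 (Finite-time error).** *Under the hypotheses of Theorem 1 and Assumption 2, apply that theorem to $\mathcal S+A^{-\top}\mathcal S$. Let $0<\beta\le\mu/(32\rho^3\kappa L^2)$ and $\bar w_T=T^{-1}\sum_{t<T}w_t$. For every $b$ and $T\ge1$,*

$$
\mathbb E\|\Pi_{\mathcal S}\bar w_T-w^*\|^2
\le \inf_{s\in\mathcal S}\|s-w^*\|^2+
\left(\frac{\sigma_{\mathcal S}}{\sqrt T}+\frac{D}{T}\right)^2,
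$$

*where*

$$
\sigma_{\mathcal S}^2=\sup_t\mathbb E\|\Pi_{\mathcal S}A^{-1}\varepsilon_t\|^2,
\qquad
D=\frac{M}{\beta\mu}\left(\|w_0-w^*\|+\frac{\sqrt{C_\varepsilon}}{\mu}\right).
$$

For i.i.d. noise, $\sigma_{\mathcal S}^2$ is the asymptotic variance along $\mathcal S$ of PR averaging in the full space.

Now suppose the fast and slow blocks are fixed, as in [1], with matrices $A_{ff},A_{fs},A_{sf},A_{ss}$ and Schur complement $\Delta=A_{ss}-A_{sf}A_{ff}^{-1}A_{fs}$. Let $(x^*,y^*)$ and $(x_p^*,y_p^*)$ solve the full and projected equations. Call $(\mathcal X,\mathcal Y)$ *admissible* if:

- the fast block and the Schur complement of the projected system are Hurwitz;
- $y_p^*=y^*$ for every right-hand side with $y^*\in\mathcal Y$.

The second condition removes the transfer of fast approximation error to the slow variable that is identified in [1].

**Corollary 1 (Fixed partition).** *Let $A_{ff}$ and $\Delta$ each satisfy Assumption 1 with $L/\mu,\kappa\ge C$. Let $N_f$ and $N_s$ be their values of $(L/\mu)\ln\kappa$. In the worst case, an admissible pair containing $d$ prescribed fast features and $r$ prescribed slow features requires, and can be found with,*

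$$
\dim\mathcal Y=\Theta(N_sr),\qquad \dim\mathcal X=\Theta\big(N_f(d+N_sr)\big).
$$

**Remark 2.** These results determine the dimension that the unmodified projected iteration needs. The designs use $A$, but not $b$, and we do not address learning them from samples. We do not claim that the power of $\ell$ or the threshold on $n$ in Theorem 1 is optimal.

## IV. An Explicit Example

Give the real trigonometric polynomials of degree at most $p$ the inner product $\int_0^{2\pi}f(\theta)g(\theta)e^{2\theta}d\theta$, and work in an orthonormal basis. Let $Ff=f'-f$. Its eigenvalues are $-1+\mathrm ij$ for $|j|\le p$. Integration by parts gives

$$
F=K-2I+uu^\top,\qquad K^\top=-K,\qquad \|u\|^2=2p+1,\tag{2}
$$

where $u^\top f=\sqrt{(e^{4\pi}-1)/2}\,f(0)$. The value of $\|u\|^2$ follows by taking traces.

Take $u$ as the only feature. If $u\in\mathcal V$, then $\operatorname{tr}F[\mathcal V]=2p+1-2\dim\mathcal V$. A stable design with one step size therefore needs more than $p$ dimensions.

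Now make $u$ slow and $Ku$ fast. Computing $\operatorname{tr}(F+2I)^3$ from (2) and from the eigenvalues gives $\omega^2:=\|Ku\|^2/\|u\|^2=5p(p+1)/3$. The drift is

$$
B=\begin{pmatrix}2p-1&-\omega\\ \tau\omega&-2\tau\end{pmatrix}.
$$

Its determinant is positive, and its trace is negative for $\tau\ge p$. Two dimensions then suffice.

## APPENDIX

## V. Proof of Theorem 1

We surround $\mathcal S$ with layers along which the dynamics change gradually, until the last layer is strongly damped. Steps 0 and 1 give a stability criterion for such layers. Steps 2 and 3 build them from unused directions of the ambient space. Steps 4 and 5 show that two step sizes always suffice.

Rescale so that $\mu=1$, and set

$$
\Lambda=\rho/2,\quad \nu=L/\Lambda\ge2,\quad H=\tfrac12(A+A^\top),\quad K=\tfrac12(A-A^\top).
$$

Note that $\|A\|\le\sqrt\kappa L$. Subspaces are complexified when needed, and $z$ always satisfies $\operatorname{Re}z\ge-1/(8\rho)$.

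**Step 0: Layers.** Fix $\eta\in(0,1]$. Round the eigenvalues of $W$ down to powers of $1+\eta$ to obtain $\bar W$. Then $W=\bar W(I+E)$, where $E$ commutes with $\bar W$ and $0\preceq E\preceq\eta I$. The matrix $\bar W$ has at most $1+2\eta^{-1}\ln\kappa$ spectral projections $P_a$. For $\hat A=\bar W^{1/2}A\bar W^{-1/2}$, Assumption 1 gives

$$
\|\hat A\|\le2L,\qquad
\operatorname{Re}\langle(I+E)v,\hat Av\rangle\le-\langle v,(I+E)v\rangle.\tag{3}
$$

In particular,

$$
\operatorname{Re}\langle v,\hat Av\rangle\le-\tfrac12\|v\|^2\quad\text{if }\eta=1/(4L).\tag{4}
$$

Given a seed subspace $\mathcal S'$ and a depth $m$, define

$$
\mathcal K_j=\sum_{i=0}^{j}\sum_aE^iP_a\mathcal S',\qquad
\mathcal L_j=\mathcal K_j\ominus\mathcal K_{j-1},\qquad \mathcal K=\mathcal K_m,
$$

with $\mathcal K_{-1}=\{0\}$. Then $\mathcal S'\subseteq\mathcal L_0$ and

$$
\dim\mathcal K\le(m+1)(1+2\eta^{-1}\ln\kappa)\dim\mathcal S'.\tag{5}
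$$

The projections $\Pi_j$ onto $\mathcal L_j$ commute with $\bar W$. Since $E$ is symmetric and $E\mathcal K_j\subseteq\mathcal K_{j+1}$, we have $\Pi_iE\Pi_j=0$ for $|i-j|>1$. Write $\Pi=\Pi_{\mathcal K}$ and $v_j=\Pi_jv$.

**Step 1: A stability criterion.** For complex numbers $Z_0,\dots,Z_m$, put

$$
r_j=\operatorname{Re}Z_j+\tfrac14,\qquad
\delta_j=\frac{|Z_{j+1}-Z_j|}{\sqrt{r_jr_{j+1}}}.
$$

**Lemma 1.** *Let $v\in\mathcal K$ and $f=\sum_jZ_jv_j-\Pi Av$. Then $\|v\|\le5\sqrt\kappa\|f\|$ under either of the following conditions:*

*(i) $|Z_j|\ge3L$ for all $j$;*

*(ii) $r_j>0$ for all $j$, $\eta(\delta_j+2)\le\frac12$ for all $j<m$, and $r_m\ge L^2$, where $m\ge1$.*

*Proof.* Conjugating by $\bar W^{1/2}$ replaces $A$ by $\hat A$ and costs a factor $\sqrt\kappa$. Case (i) then follows from $\|\hat A\|\le2L$.

For (ii), let $Z_j'=Z_j+\frac14$. The real part of $\langle(I+E)v,\sum_jZ_j'v_j\rangle$ is

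$$
\sum_jr_j\langle v_j,(I+E)v_j\rangle+
\sum_{j<m}\operatorname{Re}\big[(Z_{j+1}'+\overline{Z_j'})\langle Ev_j,v_{j+1}\rangle\big].
$$

Since $|Z_{j+1}'+\overline{Z_j'}|^2=(\delta_j^2+4)r_jr_{j+1}$, this is at least $\frac12\sum_jr_j\|v_j\|^2$. Also, $(I-\Pi)Ev=(I-\Pi)Ev_m$ and $\eta\le\frac14$. By (3),

$$
\operatorname{Re}\langle(I+E)v,f\rangle
\ge\tfrac12L^2\|v_m\|^2+\tfrac34\|v\|^2-\tfrac12L\|v_m\|\|v\|
\ge\tfrac14\|v\|^2.
$$

Cauchy–Schwarz finishes the proof. ∎

**Lemma 2.** *Let $\eta=10^{-6}/\nu$, $m=\lceil4\ell\rceil$ and $g_j=2^{j-1}4^{-\ell}$. Suppose $Z_0=z$ and $Z_j=z+\gamma+g_j\zeta$ for $j\ge1$, where*

$$
0\le\gamma\le\nu^2,\qquad \operatorname{Re}\zeta\ge\tfrac18,\qquad
|\zeta|\le\min\{4^\ell,\ 10^5\nu\operatorname{Re}\zeta\}.\tag{6}
$$

*Then condition (ii) holds.*

*Proof.* We have $r_0\ge\frac18$ and $r_j\ge\frac18+\gamma+g_j\operatorname{Re}\zeta$ for $j\ge1$. Since $g_1|\zeta|\le1$, we get $\delta_0\le8\sqrt{1+\gamma}\le16\nu$. For $j\ge1$, we get $\delta_j\le|\zeta|/\operatorname{Re}\zeta$. Finally, $g_m\ge8L^2$. ∎

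With these parameters and the seed $\mathcal S$, (5) bounds $\dim\mathcal K$ by an integer $k_1\le Cd\nu\ell^2$. Fix $k=2000k_1$.

**Step 2: Decoupled copies of small matrices.** A $q\times q$ matrix $N$, with $q\le2$, has *multiplicity* $h$ if some isometry $J:\mathbb R^q\otimes\mathbb R^h\to\mathbb R^n$ satisfies $J^\top AJ=N\otimes I_h$. We call $J$ *decoupled* from a subspace $\mathcal F$ if its range is orthogonal to $\mathcal F+A\mathcal F+A^\top\mathcal F$.

Decoupling imposes at most $6\dim\mathcal F$ linear conditions on $\mathbb R^h$. Hence two matrices of multiplicity $13h$ have mutually decoupled realizations $J,J'$ of multiplicity $h$. The maps $(J,J')$ and $\sqrt t\,J+\sqrt{1-t}\,J'$ realize their direct sum and, for equal sizes, their convex combinations. Orthogonal conjugation preserves multiplicity.

**Lemma 3.** *Let $\Omega$ be a convex set of $q\times q$ matrices, $q\le2$. Suppose every subspace of codimension at most $30h$ contains an orthonormal $q$-frame $U$ with $U^\top AU\in\Omega$. Then some $N\in\Omega$ has multiplicity $h$.*

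*Proof.* Choose $5h$ such frames $U_i$ successively, each decoupled from its predecessors. Tverberg's theorem [14] states that any family of at least $5(h-1)+1$ points in $\mathbb R^4$ can be partitioned into $h$ groups whose convex hulls intersect. Apply it to the matrices $U_i^\top AU_i$. Let $N$ be the common point, with convex weights $t_i$ in each group. The $h$ frames $\sum_i\sqrt{t_i}\,U_i$, one for each group, are mutually decoupled and each realizes $N$. ∎

For $\eta=1/(4L)$, some eigenspace of $\bar W$ has dimension at least $n/(9L\ell)$. On it, (4) gives $v^\top Av\le-\frac12\|v\|^2$. By Lemma 3 and the hypothesis on $n$,

$$
\text{some scalar }-\lambda\le-\tfrac12\text{ has multiplicity at least }Ck\ell^3.\tag{7}
$$

This constant $C$ can be made as large as needed by increasing the constant in the hypothesis on $n$.

**Step 3: The form of the design.** We will choose a $2\times2$ matrix $N$ and realize it with multiplicity $\dim\mathcal K$, decoupled from $\mathcal K$. This identifies a subspace of $\mathbb R^n$ with $\mathbb R^3\otimes\mathcal K$. In the basis $e_0,e_1,e_2$ of $\mathbb R^3$, the copy $e_0\otimes\mathcal K$ is $\mathcal K$ itself, and the compression of $A$ is $A[\mathcal K]\oplus(N\otimes I)$.

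For each layer we choose orthogonal vectors $\mathsf x_j,\mathsf y_j\in\mathbb R^3$, either of which may be zero, and set

$$
\mathcal X=\bigoplus_j\mathsf x_j\otimes\mathcal L_j,\qquad
\mathcal Y=\bigoplus_j\mathsf y_j\otimes\mathcal L_j.
$$

We always take $\mathsf x_0=0$ and $\mathsf y_0=e_0$, so the seed lies in $\mathcal Y$.

For $w\in\mathcal V$, define

$$
e=z(\Pi_{\mathcal Y}+\tau^{-1}\Pi_{\mathcal X})w-\Pi_{\mathcal V}Aw,\qquad v=\Pi w.\tag{8}
$$

Our goal is to prove, uniformly in $z$,

$$
\|w\|\le M\|e\|.\tag{9}
$$

Eliminating the auxiliary coordinates from (8) will give

$$
\Big\|\sum_jZ_jv_j-\Pi Av\Big\|\le M\|e\|,\qquad
\|w\|\le M(\|v\|+\|e\|),\tag{10}
$$

for explicit scalars $Z_j$ with $Z_0=z$. Whenever Lemma 1 applies, (10) implies (9).

Use the first of the following cases that holds.

- **A.** More than $30k$ eigenvalues of $H$ are at most $-\Lambda$.
- **B.** Either $\Lambda\le\nu^2$, or more than $30k$ eigenvalues of $H$ are at least $-1/\rho$.
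- **C.** More than $180k$ singular values of $K$ are at least $\Lambda$.
- **D.** None of the above.

Outside Case A, (7) and the Courant–Fischer theorem give $\lambda<\Lambda$.

**Step 4: Cases A, B and C.** Use the seed $\mathcal S$ and the parameters of Lemma 2. The matrix $N$ will be obtained from matrices of multiplicity $k$ by at most two direct sums or convex combinations. Since $k\ge7\cdot13^2k_1$, it can be realized as Step 3 requires. The resulting dimension is at most $2k_1$.

We will use the inequality $|z+t|\ge|z|-\frac18$ for real $t\ge0$.

*Cases A and B.* In Case A, use Lemma 3 to replace $\lambda$ by a value $\lambda\ge\Lambda$. In both cases, set $\tau=\max\{1,\Lambda/\lambda\}\le\rho$.

We next choose a scalar $-\lambda_0\le0$ with $(\tau-1)\lambda_0\le\nu^2$. In Case A, or if $\Lambda\le\nu^2$, take $\lambda_0=\lambda$. Otherwise, Lemma 3 supplies a scalar that is at least $-1/\rho$. If it is positive, mix it with $-\lambda$ to obtain zero. Either way we obtain $\lambda_0\in[0,1/\rho]$.

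Take $N=\operatorname{diag}(-\lambda_0,-\lambda)$ and, for $j\ge1$,

$$
\mathsf y_j=0,\qquad \mathsf x_j=e_0+\sqrt{\tau-1}\,e_1+\sqrt{g_j}\,e_2.
$$

The component of $w$ in layer $j$ is $\mathsf x_j\otimes v_j$. Testing (8) against $\mathsf x_j$ gives (10) with

$$
Z_j=z+(\tau-1)\lambda_0+g_j\zeta,\qquad \zeta=\lambda+z/\tau.
$$

If $|z|\le10L$, then $\operatorname{Re}\zeta\ge\lambda/2$ and $|\zeta|\le\min\{(1+10\nu)\lambda,\ 11\sqrt\kappa L\}$. Thus (6) holds. If $|z|>10L$, then $|Z_j|\ge|z|-\frac18$, and condition (i) holds. This proves (9).

*Case C.* Since Cases A and B fail, $\Lambda>\nu^2$, and the spectral subspace of $H$ for $(-\Lambda,-1/\rho)$ has codimension at most $60k$. Intersect it with any subspace of codimension at most $30k$. Compressing $K$ to the intersection changes $K$ by rank at most $180k$, so the compression has norm at least $\Lambda$.

Lemma 3 therefore supplies a $2\times2$ matrix whose symmetric part lies between $-\Lambda I$ and $0$, and whose skew part has $(1,2)$ entry at least $\Lambda$. Average it with $-\lambda I$ and rotate to diagonalize the symmetric part. Then mix the result with its conjugate by $\operatorname{diag}(1,-1)$. This gives

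$$
N=\begin{pmatrix}-\lambda_1&\sigma\\-\sigma&-\lambda_2\end{pmatrix},
\qquad \lambda_1,\lambda_2\in[\tfrac14,\Lambda],
$$

with any desired $\sigma\in[0,\Lambda/2]$.

Put $\bar a=\lambda_2+\nu/2\le3\nu\lambda_2$, and choose $\sigma^2=\Lambda\bar a^2/(16\lambda_2)$. This is allowed because $\bar a^2/\lambda_2\le2\Lambda+2\nu^2\le4\Lambda$. Take

$$
\tau=\rho,\qquad \mathsf y_j=e_0+\sqrt{g_j}\,e_1,\qquad \mathsf x_j=e_2\quad(j\ge1).
$$

Let $a=\lambda_2+z/\rho$, so that $\operatorname{Re}a\ge\lambda_2/2$. By (8), the fast coordinate in layer $j$ equals $-\sigma\sqrt{g_j}\,v_j/a$, plus the corresponding component of $e$ divided by $a$. Substitution gives (10) with

$$
Z_j=z+g_j\zeta,\qquad \zeta=z+\lambda_1+\sigma^2/a.
$$

If $|z|\le10L$, then $|a|\le10\bar a$, and so

$$
\operatorname{Re}\frac{\sigma^2}{a}\ge
\max\left\{\frac{\Lambda}{3200},\ \frac1{60\nu}\Big|\frac{\sigma^2}{a}\Big|\right\}.
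$$

Also, $|z+\lambda_1|\le11\nu\Lambda$, $\operatorname{Re}(z+\lambda_1)\ge\frac18$ and $|\zeta|\le12L^2$. These give (6).

If $|z|>10L$, then $|a|\ge\bar a/3$, so $|\sigma^2/a|\le L$. Hence $|Z_j|\ge(1+g_j)(|z|-\frac18)-g_jL\ge3L$, and condition (i) holds. This proves (9).

**Step 5: Case D.** Now

$$
A=A_0+A_1,\qquad \|A_0\|\le2\Lambda,\qquad \operatorname{rank}A_1\le240k.
$$

The spectral subspace $\mathcal B$ of $H$ for $[-1/\rho,\infty)$ has dimension at most $30k$. Use the seed

$$
\mathcal S'=\mathcal S+\sum_{i=0}^{h-1}(A_0^\top)^i(\mathcal B+\operatorname{range}A_1^\top),
\qquad h=\lceil C\ell\rceil.
$$

Set $\eta=10^{-3}$, $m'=\lceil2\ell\rceil$ and $m=2m'$. By (5), $\dim\mathcal K\le Ck\ell^3\le Cd\nu\ell^5$. By (7), we may take $N=-\lambda I$. Set $\tau=\Lambda/\lambda\in(1,\rho]$.

With $\theta_j=2^{j-m'}$, define

$$
(s_j,t_j)=
\begin{cases}
(1-\theta_j,\ \theta_j/2),&1\le j\le m',\\
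(0,\ 1/(2\theta_j)),&m'<j\le m.
\end{cases}
$$

Since $s_j+t_j\le1$, there are orthonormal $\mathsf y_j,\mathsf x_j\in\mathbb R^3$ whose $e_0$-coordinates are $\sqrt{s_j}$ and $\sqrt{t_j}$.

**1. Frequencies $|z|\le4\Lambda$.** Put $a=\lambda+z/\tau$. Then $\operatorname{Re}a\ge3\lambda/4$ and $|a|\le5\lambda$. Up to errors of total size $M\|e\|$, the slow and fast coordinates in layer $j$ are

$$
\frac{\sqrt{s_j}}{z+\lambda}\,\Pi_j(A+\lambda I)v
\qquad\text{and}\qquad
\frac{\sqrt{t_j}}{a}\,\Pi_j(A+\lambda I)v.
$$

Multiplying by $\sqrt{s_j}$ and $\sqrt{t_j}$ and adding gives $v_j$. Hence (10) holds with

$$
Z_j=\frac1{Y_j}-\lambda,\qquad
Y_j=\frac{s_j}{z+\lambda}+\frac{t_j}{a},\qquad Y_0=\frac1{z+\lambda}.
$$

Division by $Y_j$ costs only a factor $M$, because $\operatorname{Re}Y_j\ge c(s_j+t_j)/\Lambda^2$.

We check condition (ii). For $j\ge m'$, we have $Z_j=2\theta_ja-\lambda$. Thus $r_j\ge\theta_j\lambda/2$, $\delta_j\le20$ and $r_m\ge L^2$.

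For $j<m'$, use the concave function $\varphi(Y)=\operatorname{Re}Y-(\lambda-\frac14)|Y|^2$. It satisfies $\varphi(Y_j)=r_j|Y_j|^2$, so

$$
\delta_j=\frac{|Y_{j+1}-Y_j|}{\sqrt{\varphi(Y_j)\varphi(Y_{j+1})}}.
$$

Since $Y_{m'}=1/(2a)$, we have

$$
|Y_{m'}-Y_0|\le\frac2\lambda,\qquad
\varphi(Y_{m'})\ge\frac1{200\lambda},\qquad
\varphi(Y_0)\ge\frac1{200\Lambda^2}\ge\frac{\theta_1}{200\lambda}.
$$

For $1\le j\le m'$, we have $Y_j=(1-\theta_j)Y_0+\theta_jY_{m'}$. Concavity gives $\varphi(Y_j)\ge\theta_j/(200\lambda)$. Therefore $r_j>0$ and $\delta_j\le400$. Condition (ii) holds, and (9) follows.

**2. Frequencies $|z|>4\Lambda$.** Let $\|w\|=1$. We show that $w$ is almost orthogonal to $\mathcal B$ when $e$ is small. For a real unit vector $u\in\mathcal B$, define

$$
\xi^\top=u^\top(z-A)^{-1}(z-A_0)=u^\top+u^\top(z-A)^{-1}A_1.
$$

Then $\xi\in\mathcal B+\operatorname{range}A_1^\top$. Assumption 1 gives $\|(z-A)^{-1}\|\le2\sqrt\kappa$, so $\|\xi\|\le M$.

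Since $\mathcal S'\subseteq\mathcal Y$, we have $s^\top(z-A)w=s^\top e$ for every $s\in\mathcal S'$. Expanding the resolvent in $u^\top w=\xi^\top(z-A_0)^{-1}(z-A)w$ gives

$$
u^\top w=\sum_{i<h}z^{-i-1}\xi^\top A_0^ie
+\xi^\top(A_0/z)^h\big(w-(z-A_0)^{-1}A_1w\big).
$$

As $\|A_0/z\|\le\frac12$, we obtain $\|\Pi_{\mathcal B}w\|\le M(\|e\|+2^{-h})$, with $M$ independent of $h$.

Suppose $\|e\|\le2^{-h}$. If the constant in $h$ is large enough, the definition of $\mathcal B$ gives $w^*Hw+\|e\|\le-1/(2\rho)$, where $w^*$ here denotes the conjugate transpose. But (8) gives

$$
w^*Hw+\|e\|\ge
\operatorname{Re}z\cdot\langle w,(\Pi_{\mathcal Y}+\tau^{-1}\Pi_{\mathcal X})w\rangle
\ge-\frac1{8\rho}.
$$

This is a contradiction. Hence $\|e\|>2^{-h}$, which is (9).

**Conclusion.** In every case, $\dim\mathcal V\le2\dim\mathcal K\le Cd\nu\ell^5$. Since $(z-B)w=Ge$ and $\|Ge\|\ge\|e\|$, (9) gives $\|(z-B)^{-1}\|\le M$ for $\operatorname{Re}z\ge-1/(8\rho)$. Also, $\|B\|\le\rho\sqrt\kappa L$. The spectrum therefore lies inside

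$$
\Gamma=\{z:\ |z|\le2\rho\sqrt\kappa L,\ \operatorname{Re}z\le-1/(8\rho)\},
$$

and the resolvent is bounded by $M$ on its boundary. Cauchy's integral formula gives $\|e^{tB}\|\le Me^{-t/(8\rho)}$. ∎

## VI. Proof of Theorem 2

**Part 1: Upper bound for one step size.** Rescale to $\mu=1$. In Step 0, take the seed $\mathcal S$, $\eta=1/(4L)$ and $\mathcal V=\mathcal K_0$. Since $\mathcal V$ is $\bar W$-invariant, $A[\mathcal V]$ is similar to $\hat A[\mathcal V]$, which is Hurwitz by (4). By (5), $\dim\mathcal V\le d(1+8L\ln\kappa)$.

**Part 2: A family of hard systems.** Let $F,u$ be as in (2), with $p\ge3$. Couple $q$ copies by

$$
(F_qv)_i=Fv_i+uu^\top v_{i+1},\qquad v_{q+1}=0.
$$

With $a_i=u^\top v_i$,

$$
v^\top F_qv=\sum_i(a_i^2+a_ia_{i+1})-2\|v\|^2\ge-2\|v\|^2.\tag{11}
$$

We claim that $F_q$ satisfies Assumption 1 with $(L,\mu,\kappa)=(C_0p,\frac12,C_0^q)$ for an absolute constant $C_0\ge3$. Define

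$$
\|v\|_W^2=3\int_0^\infty e^t\|e^{tF_q}v\|^2dt.
$$

Inequality (11) gives $W\succeq I$. Integration by parts gives $\langle v,F_qv\rangle_W\le-\frac12\|v\|_W^2$. Since $F_q$ commutes with its exponential, $\|F_q\|_W\le\|F_q\|\le Cp$.

It remains to bound $W$ from above. Let $R=(z-F)^{-1}$ and $g(z)=u^\top Ru$. By (2) and the matrix determinant lemma,

$$
1+2g(z)=\frac{\det(z+4+F^\top)}{\det(z-F)}
=\prod_{|j|\le p}\frac{z+3+\mathrm ij}{z+1+\mathrm ij}.\tag{12}
$$

On the line $z=-\frac12+\mathrm i\omega$, the squared modulus of the $j$th factor is $1+6/(\frac14+(\omega+j)^2)$. Hence $|g|\le C$ there. Taking real parts in $\langle Ru,(z-F)Ru\rangle=\bar g$ gives $\frac32\|Ru\|^2=|g|^2+\operatorname{Re}g$, so $\|Ru\|\le C$ as well.

Since $e^{tF}f=e^{-t}f(\cdot+t)$, Plancherel's theorem bounds the $L^2$ norms of $Rf$ and $u^\top Rf$ on this line by $C\|f\|$. Finally,

$$
\big((z-F_q)^{-1}v\big)_i=Rv_i+\sum_{j=1}^{q-i}g^{j-1}Ru\,u^\top Rv_{i+j}.
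$$

A second application of Plancherel's theorem gives $W\preceq C_0^qI$, proving the claim.

Let $A'$ be the direct sum of $d$ copies of $F_q$, padded with $-I$ to dimension $n$. Take $p=\lfloor L/(2C_0\mu)\rfloor$. For $q\le\ln\kappa/\ln C_0$, the matrix $A=2\mu A'$ satisfies Assumption 1. Positive scaling does not affect stability, so we work with $A'$.

**Part 3: Proof of (a).** Take $q=1$, and let $\mathcal S$ be spanned by the $d$ copies of $u$. By (2),

$$
\operatorname{tr}(GA')\ge d(2p+1)-2\rho\dim\mathcal V.
$$

Stability forces the trace to be negative. Hence $\dim\mathcal V>dp/\rho$.

**Part 4: Lower bound in (b).** Take $q=\lfloor\ln\kappa/\ln C_0\rfloor\ge4$. By (12),

$$
1+2g(p)\ge\big(1+2/(p+1)\big)^{p+1/2}\ge4,
$$

so $g:=g(p)\ge3/2$. Define $v_i=g^{1-i}(p-F)^{-1}u$. Only the last block of $(F_q-p)v$ is nonzero, and it equals $-g^{1-q}u$. Since $\|v\|\ge g/\|u\|$,

$$
\|(F_q-p)v\|\le(2p+1)(2/3)^q\|v\|.
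$$

Let $\mathcal S$ be spanned by the $d$ copies of $v$. Suppose $\mathcal V$ contains a $d'$-dimensional subspace of $\mathcal S$ and $B=A'[\mathcal V]$ is Hurwitz. By (11), the symmetric part of $B+2I$ is positive semidefinite. Therefore

$$
Q=(B+p+4)^{-1}(B-p)
$$

is a contraction, and $\|(B+p+4)^{-1}\|\le1/(p+2)$. It follows that $Q$ has $d'$ singular values at most $2(2/3)^q$.

The eigenvalues of $B$ have real parts in $[-2,0)$, so those of $Q$ have modulus at least $p/(p+4)$. Consequently,

$$
\Big(\frac p{p+4}\Big)^{\dim\mathcal V}\le|\det Q|\le\big(2(2/3)^q\big)^{d'}.
$$

Taking logarithms gives

$$
\dim\mathcal V\ge d'pq/20.\tag{13}
$$

The choice $d'=d$ proves (b). ∎

## VII. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Rescale to $\mu=1$. Since $A^{-\top}\mathcal S\subseteq\mathcal Y$, we have $\Pi_{\mathcal S}A^{-1}G=\Pi_{\mathcal S}A^{-1}$. Summing (1), as in [1], gives

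$$
\Pi_{\mathcal S}(\bar w_T-w^*)=
\Pi_{\mathcal S}A^{-1}\Big(\frac{w_T-w_0}{\beta T}-\frac1T\sum_{t<T}\varepsilon_t\Big).\tag{14}
$$

The noise term has root mean square at most $\sigma_{\mathcal S}/\sqrt T$.

The step-size condition gives $|1+\beta z|^2\le1-\beta/(8\rho)$ on $\Gamma$. Cauchy's formula then yields $\beta\sum_t\|(I+\beta B)^t\|\le M$. The differences $u_t=w_t-w_0$ satisfy

$$
u_{t+1}=(I+\beta B)u_t+\beta G\big(A(w_0-w^*)+\varepsilon_t\big).
$$

Hence $(\mathbb E\|u_T\|^2)^{1/2}\le M(\|w_0-w^*\|+\sqrt{C_\varepsilon})$. Apply Minkowski's inequality to (14), using $\|A^{-1}\|\le\sqrt\kappa$. Adding the orthogonal error $\|(I-\Pi_{\mathcal S})w^*\|^2$ finishes the proof. ∎

**Corollary 1.** Every admissible pair satisfies

$$
A_{ff}^{-\top}A_{sf}^\top\mathcal Y\subseteq\mathcal X.\tag{15}
$$

To see this, take $y^*=0$ and any $x^*\perp A_{ff}^\top\mathcal X$. Admissibility gives $y_p^*=0$. The projected fast equation then gives $x_p^*=0$, and the slow equation gives $x^*\perp A_{sf}^\top\mathcal Y$. This is (15).

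Conversely, suppose (15) holds and $A_{ff}[\mathcal X]$ is invertible. Then

$$
\Pi_{\mathcal Y}A_{sf}A_{ff}[\mathcal X]^{-1}\Pi_{\mathcal X}=\Pi_{\mathcal Y}A_{sf}A_{ff}^{-1}.
$$

The projected Schur complement is therefore $\Delta[\mathcal Y]$, and eliminating the fast variable gives $\Pi_{\mathcal Y}\Delta(y_p^*-y^*)=0$. Thus a pair is admissible exactly when (15) holds and both $A_{ff}[\mathcal X]$ and $\Delta[\mathcal Y]$ are Hurwitz.

For the upper bounds, apply Theorem 2(b) to $\Delta$ and the slow features. Then apply it to $A_{ff}$ and the sum of the fast features with the left side of (15).

For the lower bounds, take $\Delta$ and its $r$ features from Part 4, on a space $\mathbb R^{n_s}$. Take $A_{ff}$ from Part 4 with $\dim\mathcal S=d+n_s$. Split $\mathcal S=\mathcal X_0\oplus\operatorname{range}J$ for an isometry $J$ on $\mathbb R^{n_s}$, and prescribe the fast features $\mathcal X_0$. Set $A_{sf}=J^\top A_{ff}$, $A_{fs}=0$ and $A_{ss}=\Delta$.

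Then (15) forces $\mathcal X\supseteq\mathcal X_0\oplus J\mathcal Y$. Two applications of (13) give $\dim\mathcal Y\ge cN_sr$ and $\dim\mathcal X\ge cN_f(d+\dim\mathcal Y)$. ∎
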